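\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf EndoWake at Half Speed:\\
       A Midpoint Proof of the Vacuous Root Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wind Farm Layout Optimization seeks the turbine positions that yield the most
energy once wakes are taken into account. The EndoWake model of Fischetti and
Fischetti writes the wakes as linear constraints on wind-speed variables. Its
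authors prove that, at low turbine density, the linear relaxation is worth
exactly the number of turbines allowed times the rated power. We give a simpler
proof under the same hypothesis. An empty farm in free stream and an arbitrary
farm in still air both satisfy the wind constraints, hence so does their
midpoint, at which the remaining constraints are the hypothesis itself. No wake
is computed and no property of the relaxed power curve is used. We also shorten
the proof for the lifted model, and show that on the larger instances of the
original study no valid inequality in the layout and wind variables can lower
the bound.
\end{abstract}

\noindent\textbf{Keywords:} Discrete optimization; wind farm layout
optimization; linear relaxation; valid inequalities.

\section{Introduction}
\label{sec:intro}

In \emph{Wind Farm Layout Optimization} (WFLO) one selects sites for at most
$N_{\max}$ turbines of rated power $P_{\max}$, with the aim of producing as much
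energy as possible. Each turbine slows the air behind it, so the sites cannot be
valued one at a time. \citet{endowake} capture this interaction in a
Mixed-Integer Linear Programming (MILP) model, \emph{EndoWake}, that has a
wind-speed variable at every cell of a grid.

The result they single out in their conclusions, their Proposition~2, is a
negative one. Under a mild condition on the density of turbines, the linear
relaxation has value $N_{\max}P_{\max}$, as if every machine ran at rated power
in every wind. Their proof computes the fastest constant wind that a uniform
fractional layout allows, and then estimates the power available at that speed.
We show that neither step is needed.

This note makes three contributions.

\begin{itemize}
\item \emph{A midpoint proof.} We obtain the same statement by averaging two
trivial solutions of the wind constraints (Proposition~\ref{prop:vacuous}). The
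argument explains the two halves that appear in the hypothesis, and it applies to
every convex wind model that admits those two solutions.

\item \emph{The lifted model, by one substitution.} Mixing two breakpoints of the
power curve gives the corresponding result for lifted wake constraints, with no
concavity estimate and no case distinction (Proposition~\ref{prop:lifted}).

\item \emph{All wind inequalities at once.} Under an explicit condition, a further
average shows that no valid inequality in the layout and wind variables improves
the bound (Proposition~\ref{prop:all}). The perspective inequalities then lower it
exactly to the wake-free value (Corollary~\ref{cor:persp}).
\end{itemize}

The original proof is only a paragraph long, so the gain lies more in the steps
removed than in the lines saved. All the proofs below start from the definition of
the model, and that of Proposition~\ref{prop:vacuous} depends on no other result.

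Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model}
recalls the model. Section~\ref{sec:vacuous} contains the new proof,
Section~\ref{sec:repairs} deals with the strengthened relaxations, and
Section~\ref{sec:concl} draws some conclusions. A short supplement treats the
maximal wind field.

\section{Related work}
\label{sec:related}

Integer programming models for WFLO have mostly relied on wake losses tabulated
in advance for pairs of sites \citep{donovan2005,turner2014,fischetti2016}.
EndoWake propagates the wind inside the model instead. The model, the statement of
Proposition~\ref{prop:vacuous}, its upper bound, and the idea of attaining that
bound with uniform layout and power variables are all due to \citet{endowake}. So
are the lifted wake constraints and the density threshold of
Proposition~\ref{prop:lifted}. They also observe, in computation, that the
perspective inequalities stop at the wake-free value and that their single-source
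deficit inequalities leave the bound unchanged. \citet{distilled} apply the model
to heuristic search.

The closest later argument we know is a remark of
\citet[Section~2.2]{dw} on a different program, whose variables are the normalized
cubes of the speeds and whose power curve is linear in them. They note that at
uniform density $\bar x$ every wake inequality allows a value of at least
$1-\bar x\ge\bar x$, so that this relaxation is vacuous as well. On one small grid
they replace the uniform layout by the midpoint of two disjoint layouts. That
midpoint serves to meet the separation constraints, whereas ours is taken in the
layout and the wind together and disposes of the wind constraints. Carried over to
the original model, their remark would still call for an estimate on the power
curve.

Averaging easy points is a standard way to expose a weak relaxation, and the
weakness of big-$M$ constraints is well documented \citep[see][]{vielma2015}. For
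the strengthening of on/off structures we refer to \citet{frangioni2006} and
\citet{gunluk2010}, and to \citet{sridhar2013} for the piecewise-linear case.

\section{The MILP model}
\label{sec:model}

We keep the notation of \citet{endowake}, summarized below. Installation costs are
zero, as they are in the result to be proved.

\begin{center}\small
\begin{tabular}{p{0.19\textwidth}p{0.73\textwidth}}
\toprule
symbol & meaning \\
\midrule
$\cC$, $\cA$ & the cells of the grid; the nonempty subset that may host a
turbine \\
$\cS$; $V_s$, $p_s$ & the scenarios; their free-stream speeds $V_s>0$ and their
probabilities, which add up to one \\
$N_{\min}\le N_{\max}$, $\bar x$ & integer limits on the number of turbines; the
density $\bar x=N_{\max}/|\cA|$ \\
$\cQ$, $q_{\max}$ & a family of sets of mutually conflicting cells of $\cA$; the
largest size of such a set \\
$K_m$, $\gamma$, $\rho$ & weights $K_{-2},\dots,K_2\ge0$ of sum one; recovery rate
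$\gamma\in[0,1]$; wake factor $\rho\in[0,1)$ \\
$\mathrm{up}_s(c,m)$, $\cF_s(c)$ & the neighbors of $c$ on the previous line of
cells along the wind; the \emph{footprint} of $c$, a set of cells on the next
line \\
$(v_b,P_b)$ & breakpoints of the power curve, with $0\le P_b\le P_{\max}$; they
start at $(0,0)$, include the rated point $(v_r,P_{\max})$ and reach every $V_s$ \\
$\widehat P$, $\bar P$ & the piecewise-linear interpolant of the breakpoints; their
upper concave envelope \\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The optimization model.} The variables are the layout
$x\in\{0,1\}^{\cA}$, the speeds $w^s_c\in[0,V_s]$ for $c\in\cC$, and the powers
$z^s_c\in[0,P_{\max}]$ for $c\in\cA$. The speed of a neighbor outside the grid is
the constant $V_s$. With every constraint on $w^s$ or $z^s$ imposed for all
$s\in\cS$, the model is
\begin{align}
\max\ & \sum_{s\in\cS}p_s\sum_{c\in\cA}z^s_c \label{eq:obj}\\
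\text{s.t.}\quad
& w^s_c\le\gamma V_s+(1-\gamma)\sum_{m=-2}^{2}K_m\,w^s_{\mathrm{up}_s(c,m)},
&& c\in\cC, \label{eq:flow}\\
& w^s_{c'}\le\rho\,w^s_c+V_s(1-x_c),
&& c\in\cA,\ c'\in\cF_s(c), \label{eq:wake}\\
& z^s_c\le\widehat P(w^s_c),\qquad z^s_c\le P_{\max}x_c,
&& c\in\cA, \label{eq:power}\\
& N_{\min}\le\sum_{c\in\cA}x_c\le N_{\max},\qquad \sum_{c\in Q}x_c\le1,
&& Q\in\cQ. \label{eq:pack}
\end{align}
The flow rows \eqref{eq:flow} and the wake rows \eqref{eq:wake} together are the
\emph{wind rows}. The first inequality of \eqref{eq:power} is encoded by weights
$\lambda_b\ge0$ subject to $\sum_b\lambda_b=1$, $\sum_bv_b\lambda_b=w^s_c$ and
$z^s_c\le\sum_bP_b\lambda_b$, and to the SOS2 condition of \citet{beale1970}: only
two adjacent weights may be nonzero.

\paragraph{The relaxation.} The \emph{relaxation} allows $x\in[0,1]^{\cA}$ and
omits the SOS2 conditions. By the definition of the envelope,
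\[
\bar P(w)=\max\Bigl\{\textstyle\sum_bP_b\lambda_b\;:\;
\lambda\ge0,\ \sum_b\lambda_b=1,\ \sum_bv_b\lambda_b=w\Bigr\},
\]
so omitting them amounts to writing $\bar P$ for $\widehat P$ in \eqref{eq:power}.

\section{A weak relaxation}
\label{sec:vacuous}

The following is Proposition~2 of \citet{endowake}, with its hypothesis and its
conclusion unchanged.

\begin{proposition}[Vacuous root bound]
\label{prop:vacuous}
The relaxation has optimal value $N_{\max}P_{\max}$ whenever
\[
\bar x\;\le\;\min\Bigl\{\min_s\frac{\bar P(V_s/2)}{P_{\max}},\
\frac1{q_{\max}},\ \frac12\Bigr\}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:power} and \eqref{eq:pack}, the objective is at most
$P_{\max}\sum_cx_c\le N_{\max}P_{\max}$. Equality holds at
\begin{equation}
x_c=\bar x,\qquad w^s_c=V_s/2,\qquad z^s_c=\bar xP_{\max}.
\label{eq:half}
\end{equation}
The wind rows hold in free stream, $(x,w^s)\equiv(0,V_s)$, where no right-hand
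side is below $V_s$. They hold in still air, $(x,w^s)\equiv(2\bar x,0)$, where no
right-hand side is negative since $2\bar x\le1$. Being linear, they hold at the
midpoint \eqref{eq:half}. The other rows ask only that
$\bar xP_{\max}\le\bar P(V_s/2)$ and $|Q|\,\bar x\le1$, which is assumed.
\end{proof}

\paragraph{What has been removed.} \citet{endowake} first solve the wake rows for
their largest constant solution in $[0,V_s]$,
\[
\hat w_s=\min\{V_s,\ (1-\bar x)V_s/(1-\rho)\}.
\]
They then bound $\hat w_s$ from below by $(1-\bar x)V_s$ and by $V_s/2$, use the
monotonicity of $\bar P$ to carry the hypothesis from $V_s/2$ to $\hat w_s$, and
check the flow rows separately. None of these steps occurs above. The two families
of wind rows are handled together, the factor $\rho$ enters no computation, and
$\bar P$ is read at one speed only, so that it could be any function. The
constants $V_s/2$ and $1/2$, which were the outcome of an estimate, are now simply
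what taking a midpoint produces.

\paragraph{What the proof depends on.} The wind rows matter only in that they
define a convex set containing the two end points. They may therefore be replaced
by any convex constraints, linear or not, that accept the free stream over an
empty farm and still air over an arbitrary one. For example, the kernel, the
recovery rate and the wake factor may vary from cell to cell and from scenario to
scenario. Uniformity of the layout is not essential either. If $x\ge0$ satisfies
\eqref{eq:pack} and no entry of $x$ exceeds $1/2$ or
$\min_s\bar P(V_s/2)/P_{\max}$, the midpoint of $(0,V_s)$ and $(2x,0)$ gives a
feasible point of value $P_{\max}\sum_cx_c$.

\section{Local repairs}
\label{sec:repairs}

In \eqref{eq:half} the wind is chosen to suit the power rows. The same choice can
be made with no reference to $\bar P$. For $\bar x\le1$, put weight $1-\bar x$ on
the breakpoint $(0,0)$ and weight $\bar x$ on $(v_r,P_{\max})$. These weights show
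that the point
\begin{equation}
x_c=\bar x,\qquad w^s_c=\bar xv_r,\qquad z^s_c=\bar xP_{\max}
\label{eq:chord}
\end{equation}
satisfies the relaxed rows \eqref{eq:power}. Its value is $N_{\max}P_{\max}$. This
number remains an upper bound however the wind rows are changed, so in the next two
proofs it is enough to check that \eqref{eq:chord} satisfies the remaining
constraints.

\subsection{Lifted wake constraint}
\label{sec:lifted}

\begin{proposition}[Lifted root bound]
\label{prop:lifted}
Replace each wake row by a row of the form
\begin{equation}
w^s_{c'}\;\le\;\rho\,w^s_c+(1-\rho)V_s(1-x_c)-\sum_{u\in\cA}\beta^s_{cu}x_u,
\label{eq:lifted}
\end{equation}
with real coefficients, and let $A_s\ge0$ be such that
$\sum_u\beta^s_{cu}\le A_s$ in every row of scenario $s$. The relaxation still has
optimal value $N_{\max}P_{\max}$ whenever
\[
\bar x\;\le\;\min\Bigl\{\frac1{q_{\max}},\
\min_s\frac{V_s}{V_s+v_r+A_s/(1-\rho)}\Bigr\}.
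\]
\end{proposition}

\begin{proof}
The hypothesis gives \eqref{eq:pack}, $\bar x\le1$ and $\bar xv_r\le V_s$. At
\eqref{eq:chord} each flow row holds, its right-hand side being an average of
$\bar xv_r$ and $V_s$. Divided by $1-\rho$, row \eqref{eq:lifted} becomes
$\bar x\bigl(V_s+v_r+\sum_u\beta^s_{cu}/(1-\rho)\bigr)\le V_s$, which is assumed.
\end{proof}

This contains Proposition~S2(b) of \citet{endowake}. There
$c=\mathrm{up}_s(c',0)$ and $(1-\gamma)K_0\ge\rho$, and each nonzero coefficient
has the form $d_{c'}-\rho d_c$, where $d=V_s-w^s\ge0$ for a field $w^s$ that
satisfies \eqref{eq:flow}. The flow row at $c'$ gives
$d_{c'}\ge(1-\gamma)K_0d_c\ge\rho d_c$, so the coefficients are non-negative and
their largest row sum is an admissible $A_s$. The validity of the lifted rows,
which is part~(a) of that proposition, is not needed here.

\subsection{Arbitrary wind inequalities}
\label{sec:all}

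Call \emph{wind inequality} any linear inequality in $x$ and $w$ alone that is
satisfied by all the feasible solutions of the MILP. It may link any number of
cells and scenarios.

\begin{proposition}[No wind inequality helps]
\label{prop:all}
Let $N_{\max}\ge1$, and suppose that $\cA$ is partitioned into classes of at least
$N_{\max}$ cells, none of which has two cells in the same $Q\in\cQ$. Suppose also
that, in each scenario $s$, every cell lies in at most $f$ footprints and
\begin{equation}
\bar xv_r\;\le\;\gamma V_s(1-f\bar x).
\label{eq:cond}
\end{equation}
Then the relaxation has optimal value $N_{\max}P_{\max}$ even after all the wind
inequalities are added to it.
\end{proposition}

\begin{proof}
Draw a class with probability proportional to its size, and then a uniformly
random set $X$ of $N_{\max}$ of its cells. The layout $\mathbf 1_X$ satisfies
\eqref{eq:pack}, and each cell of $\cA$ belongs to $X$ with probability $\bar x$.
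In scenario $s$, a cell $c$ therefore avoids all the footprints of $X$ with a
probability $\pi^s_c\ge1-f\bar x$, which is positive by \eqref{eq:cond}. Set
$W^s_c=\bar xv_r/\pi^s_c$ when it does, and $W^s_c=0$ otherwise.

By \eqref{eq:cond} we have $0\le W^s_c\le\gamma V_s$, so the flow rows hold. In a
wake row, either $c\in X$ and the left-hand side is zero, or $c\notin X$ and the
right-hand side is at least $V_s$. Thus $(\mathbf 1_X,W)$, with $z=0$, is feasible
for the MILP. Its mean is the pair $(x,w)$ of \eqref{eq:chord}, which consequently
satisfies every wind inequality. These include \eqref{eq:flow}, \eqref{eq:wake},
\eqref{eq:pack} and the bounds on $x$ and $w$.
\end{proof}

The main testbed of \citet{endowake} consists of $n\times n$ grids with
$N_{\max}=n+2$ and with the $3\times3$ windows as $\cQ$. It has $f=1$,
$\gamma=0.11859$, $V_s=10$\,m/s and $v_r=10.34$\,m/s. For $n\ge12$, the residues of
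the two coordinates modulo $3$ define nine suitable classes, each of at least
$\lfloor n/3\rfloor^2\ge n+2$ cells. Moreover $\bar x\le14/144$, so the left-hand
side of \eqref{eq:cond} is below $1.01$ and the right-hand side is above $1.07$.
Proposition~\ref{prop:all} thus covers every grid of that testbed which their
methods leave open. On those grids, a valid inequality can lower the root bound
only if it involves the power block, as \citet{endowake} had inferred from two
particular families.

\subsection{Perspective reformulation}
\label{sec:persp}

Below the rated speed, the perspective reformulation considered by
\citet{endowake} consists of the inequalities
\begin{equation}
z^s_c\le\widehat P(V_s)\,x_c,\qquad z^s_c\le\widehat P(V_s)\,w^s_c/V_s .
\label{eq:persp}
\end{equation}

\begin{corollary}[Wake-free value]
\label{cor:persp}
Let $V_s\le v_r$ for all $s$. Under the hypotheses of any one of
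Propositions~\ref{prop:vacuous}--\ref{prop:all}, adding \eqref{eq:persp} to the
relaxation of that proposition gives the optimal value
$N_{\max}\sum_sp_s\widehat P(V_s)$.
\end{corollary}

\begin{proof}
The first inequality of \eqref{eq:persp} makes this value an upper bound. To attain
it, lower $z^s_c$ to $\bar x\widehat P(V_s)$ in \eqref{eq:half} or
\eqref{eq:chord}, as appropriate. The second inequality holds because
$w^s_c\ge\bar xV_s$ at that point.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The root bound of EndoWake is vacuous for a reason that does not depend on how
wakes propagate. The wind rows accept full wind without turbines and turbines
without wind, and the relaxation is free to average the two. This observation
proves the theorem of \citet{endowake} in full. Two further averages, one of
breakpoints and one of integer solutions, extend the bound to the lifted model
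and, on the open instances, to all the inequalities in the layout and wind
variables. Condition \eqref{eq:cond} uses a single step of wake recovery, and we do
not know the largest density at which the conclusion of
Proposition~\ref{prop:all} holds.

\setlength{\bibsep}{0pt}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{proposition}{0}\renewcommand{\theproposition}{S\arabic{proposition}}
\renewcommand{\theHsection}{S\arabic{section}}
\providecommand{\theHproposition}{}
\renewcommand{\theHproposition}{S\arabic{proposition}}

\section*{Supplementary material}

The cuts of \citet{endowake} rely on their Proposition~1, which is not used above.
They prove it by induction along the wind. We record here that the classical
fixed-point argument of \citet{tarski1955} makes the inductions unnecessary.

\section{The maximal field}

Fix $s$ and $x\in[0,1]^{\cA}$. Let $T_x(w)_c$ be the least right-hand side among
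the wind rows whose left-hand side is $w_c$, and let
$\cW(x)=\{w\in[0,V_s]^{\cC}:w\le T_x(w)\}$.

\begin{proposition}[Maximal field]
(a) The box $[0,V_s]^{\cC}$ is invariant under $T_x$.
(b) The set $\cW(x)$ has a greatest element $w^*(x)$, which one sweep along the
wind computes, in $O(|\cC|)$ time for a fixed footprint size.
(c) This element maximizes every non-decreasing function on $\cW(x)$.
(d) If $x'\ge x$, then $w^*(x')\le w^*(x)$.
\end{proposition}

\begin{proof}
On the box, all the right-hand sides are non-negative and that of \eqref{eq:flow}
is at most $V_s$, whence (a). Let $w^*$ be the componentwise supremum of
$\cW(x)$, a set that contains $0$. As $T_x$ is non-decreasing, each $w\in\cW(x)$
has $w\le T_x(w)\le T_x(w^*)$. Hence $w^*\le T_x(w^*)$, that is, $w^*\in\cW(x)$.
Applying $T_x$ to this inequality shows that $T_x(w^*)\in\cW(x)$ as well, so
$w^*=T_x(w^*)$. This equation gives each line of cells explicitly in terms of the
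previous one, which proves (b), and (c) follows. Finally, raising $x$ only tightens
\eqref{eq:wake}, so $\cW(x')\subseteq\cW(x)$, whence (d).
\end{proof}

\end{document}
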